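# Hypergraph Clustering under Limited Independence: Optimality of the Similarity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dense weighted $d$-uniform hypergraph stochastic block model when the edge weights are only $t$-wise independent. Let the $n$ nodes form communities of size about $s$, let $p>q$ be the two mean weights, and put $\gamma=(p-q)(s/\sqrt n)^{d-1}$. For every $d\ge3$ and every fixed even $t$, we show that the recovery threshold is $\gamma\asymp s^{1/t}$. Above it, a polynomial-time algorithm that reads only the similarity matrix labels almost all nodes correctly. Below it, no estimator beats random guessing. For $t$ of order $\log n$, the exact recovery guarantee of Lee, Kim and Chung remains valid, and for $s\ge\sqrt n$ its condition is necessary up to logarithmic factors. These lower bounds use no hardness assumption. We also show that the threshold for a planted clique is of order $n^{1/2+1/(2t(d-1)+2)}$. The main tool is a construction of bounded random edge weights with prescribed joint cumulants.

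## I. Introduction

Hypergraph clustering seeks a partition of $n$ nodes from noisy measurements on groups of $d$ nodes. In the weighted hypergraph stochastic block model ($d$-WHSBM), each group receives a weight in $[0,1]$. Its mean is $p$ if the group lies in one community and $q<p$ otherwise. The only other assumption is that all $\binom nd$ weights are mutually independent.

Lee, Kim and Chung [1] truncate the likelihood of this model at degree two, which reduces the data to an $n\times n$ *similarity matrix*. They then solve a semidefinite relaxation. For constant $q$, their algorithm CRTMLE recovers the communities exactly if
$$(p-q)\Big(\frac{s_{\min}}{\sqrt n}\Big)^{d-1}\ \ge\ C\sqrt{1+\frac{s_{\min}\log n}{n}},\tag{1}$$
where $s_{\min}$ is the smallest community size. They point out that no general converse is known. Under mutual independence, (1) is far from necessary, since exhaustive search finds communities of polylogarithmic size.

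In this paper we ask how much independence clustering needs, and whether the truncation still loses information when there is little of it.

### A. Main Contributions

We assume only that any $t$ of the weights are independent. For communities of size about $s$, write $\gamma=(p-q)(s/\sqrt n)^{d-1}$.

1. **Fixed $t$.** For $d\ge3$, the recovery threshold is $\gamma\asymp s^{1/t}$, and it is attained in polynomial time from the similarity matrix (Corollary 4.1). Neither the full hypergraph nor unlimited computation changes its order. For $d=2$ the same holds up to a factor $\log n$.
2. **Logarithmic $t$.** Condition (1) remains sufficient when $t$ is a large multiple of $\log n$. For $s\ge\sqrt n$ it is then also necessary, up to logarithmic factors (Theorems 4.1 and 4.2).
3. **Small communities.** For constant $p,q$ and $s\le n^{1/2-\varepsilon}$, recovery first becomes possible at $t=(\log n)^{d/(d-1)+o(1)}$ (Theorem 4.3).
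4. **One planted clique.** For fixed $t$, the threshold size is of order $n^{1/2+1/(2t(d-1)+2)}$ (Theorem 5.1).

For the converses we plant several independent partitions in one hypergraph. We then add correlated noise so that, given any one partition, the weights are *exactly* $t$-wise independent. The noise comes from Theorem 6.1, which realizes every sufficiently small family of joint cumulants by a bounded random array.

Section II defines the model and Section III the algorithms. Sections IV and V state the results, and Section VI proves the main converse. Section VII concludes. The remaining proofs are in the appendices.

### B. Related Works

*1) Clustering with independent edges.* Recovery from the similarity matrix is analyzed in [1]–[3], and for a planted clique in [4]. For graphs with many communities, the statistical threshold lies far below the reach of known efficient algorithms [5]. The evidence for a barrier at $\sqrt n$ is computational, for example lower bounds against low-degree polynomials [6], [7]. Our lower bounds concern a larger model, but they hold for all estimators.

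*2) Limited independence.* The closest earlier work is that of Alon and Nussboim [8] on $t$-wise independent random graphs. They note that trace moments transfer from the independent case, and we use this idea in our upper bounds. They also construct such graphs with unexpected subgraphs on fewer than $\sqrt n$ nodes. Random formulas with $t$-wise independent clauses are studied in [9]. These works concern properties of an unplanted model rather than recovery.

A law that is nearly $t$-wise uniform can be corrected by a small change in total variation [10]. This is not enough here, because the extra partitions can move subgraph counts by polynomially many standard deviations.

*3) Decoys and quiet planting.* Semirandom adversaries can move information-theoretic thresholds [11]. In particular, Steinhardt [12] proved a $\sqrt n$ lower bound for semirandom planted clique by making the true clique one of many interchangeable candidates. We borrow this strategy. His adversary controls the edges outside the clique, whereas we must preserve the joint law of every $t$ edges.

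Cancelling the low-order statistics of a planted structure is known as quiet planting; see [6]. The scale in Theorem 6.1 resembles the vertex-separator bounds for graph matrices [13], and the recursion (6) resembles the cumulant recursion of [14].

### C. Notations

Let $\mathcal E=\binom{[n]}d$. For $H\subseteq\mathcal E$, let $V(H)$ be the set of nodes it covers and $v(H)=|V(H)|$. If $|H|\ge2$, put
$$c(H)=\min\{|V(A)\cap V(B)|:\ H=A\sqcup B,\ A,B\ne\varnothing\}.$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms. For random variables, $\|\cdot\|_h$ is the $L^h$ norm.

The joint cumulant is the following sum over partitions $\pi$ of $[j]$:
$$\kappa(X_1,\dots,X_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_i.\tag{2}$$
The absolute values of its coefficients sum to at most $j^j$. Cumulants are multilinear, determine the moments, and are invariant under shifts when $j\ge2$. The expression (2) vanishes if the moments factor over a split of $[j]$ into two nonempty sets. This is an algebraic identity, so it also holds for formal moments.

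## II. Problem Setup

Fix $d\ge2$ and $q\in(0,1)$. The parameters $p\in(q,1]$, $k\ge2$ and the even integer $t\in[2,n]$ may depend on $n$. Put
$$s=n/k,\qquad\delta=p-q,\qquad\gamma=\delta\,(s/\sqrt n)^{d-1}.$$
We assume that $n$ is large and $s\ge\log^2n$. Unless stated otherwise, $C$ denotes a constant depending only on $d$ and $q$.

An assignment $\Phi:[n]\to[k]$ has communities $C_a=\Phi^{-1}(a)$ of sizes $s_a$. Let $T_e(\Phi)=1$ if $e$ lies in one community and $T_e(\Phi)=0$ otherwise. Let $\mathcal P$ be the set of assignments with all $s_a\in[s/2,2s]$.

**Definition 2.1** (The $t$-wise independent $d$-WHSBM). The class $\mathcal M_t(\Phi)$ consists of all laws of $\mathbf W\in[0,1]^{\mathcal E}$ under which $\mathbb EW_e=q+\delta T_e(\Phi)$ for every $e$, and any $t$ distinct weights are mutually independent.

**Consistency of estimators.** For $\hat\Phi:[n]\to[k]$, let $\mathrm{err}(\hat\Phi,\Phi)$ be the fraction of mislabeled nodes, minimized over permutations of the labels. The minimax risk is
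$$\mathrm{Risk}_t=\inf_{\hat\Phi}\ \sup_{\Phi\in\mathcal P}\ \sup_{\mathbb P\in\mathcal M_t(\Phi)}\mathbb E\,\mathrm{err}(\hat\Phi(\mathbf W),\Phi).$$
Estimators may use all the parameters. Random guessing has risk at most $1-1/k$. *Exact recovery* means $\mathrm{err}=0$ with probability tending to one, uniformly over the model.

## III. Algorithm Description

The similarity matrix $\mathbf A$ has zero diagonal and entries $\mathbf A_{ij}=\sum_{e\supseteq\{i,j\}}W_e$. The cluster matrix has entries $\mathbf X^*_{ij}=\mathbb 1\{\Phi(i)=\Phi(j)\}$. Let $\mathbf J$ be the all-one matrix and $\bar q=q\binom{n-2}{d-2}$.

*1) Convex relaxation.* CRTMLE [1] maximizes $\langle\mathbf A-\lambda\mathbf J,\mathbf X\rangle$ over positive semidefinite $\mathbf X$ with trace $n$ and entries in $[0,1]$. As in [1], we require
$$\tfrac14\Delta_{\min}\le\lambda-\bar q\le\tfrac34\Delta_{\min},\qquad\Delta_{\min}=\delta\tbinom{s_{\min}-2}{d-2}.$$

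*2) Spectral rounding.* For small $t$ we cannot exclude a few large noise eigenvalues. The following standard type of spectral method (compare [15]) tolerates them. Put $\Delta=\delta\binom{\lceil s/2\rceil-2}{d-2}$.

> **Algorithm 1.**
> 1. Compute a best rank-$k$ approximation $\hat{\mathbf S}$ of $\mathbf A-\bar q(\mathbf J-\mathbf I)$ in Frobenius norm.
> 2. Set $\hat{\mathbf X}_{ij}=\mathbb 1\{\hat{\mathbf S}_{ij}\ge\Delta/2\}$.
> 3. Cluster the rows of $\hat{\mathbf X}$ in the $\ell_1$ metric, using the polynomial-time $\frac{20}3$-approximation for $k$-medoids [16].

## IV. Main Results

### A. Performance Analysis

**Theorem 4.1** (Achievability). *Let the law of $\mathbf W$ belong to $\mathcal M_t(\Phi)$.*

*(a) If $\Phi\in\mathcal P$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}(\hat\Phi,\Phi)\le C\big(s^{2/t}\gamma^{-2}+s^{-2}\big).$$

*(b) For arbitrary community sizes with $s_{\min}\ge d$, put $\gamma_{\min}=\delta(s_{\min}/\sqrt n)^{d-1}$. Then $\mathbf X^*$ is the unique optimum of CRTMLE, except with probability at most*
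$$n\Big(\frac C{\gamma_{\min}}\Big)^t+nk\Big(\frac{C\sqrt{t\,s_{\min}/n}}{\gamma_{\min}}\Big)^t.$$

The proof is in Appendix A.

### B. Information-Theoretic Limits

Our main theorem is the matching converse, proved in Section VI.

**Theorem 4.2** (Converse). *Let $D=Ct^{2d+8}\log n$ with $C$ sufficiently large, and let $L\ge2$ be an integer, possibly depending on $n$. If*
$$\max\{\delta,\gamma\}\le\frac{s^{1/t}}{DL},\tag{3}$$
*then*
$$\mathrm{Risk}_t\ge1-\frac1k-\frac1{\sqrt L}-o(1).$$
*This holds even for binary weights. If $d\ge3$ and $t$ is fixed, $D$ can be replaced by a constant depending only on $d,q,t$.*

For fixed $t$ we have $\delta\le1=o(s^{1/t})$. Letting $L\to\infty$ slowly and using Theorem 4.1(a), we obtain the threshold.

**Corollary 4.1.** *Fix $d\ge3$ and an even $t\ge2$. If $\gamma/s^{1/t}\to\infty$, then Algorithm 1 has risk $o(1)$. If $\gamma/s^{1/t}\to0$, then $\mathrm{Risk}_t=1-1/k-o(1)$.*

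Communities much smaller than $\sqrt n$ need more than logarithmic independence.

**Theorem 4.3** (Small communities). *Fix $p>q$ and $\varepsilon>0$, and let $s\le n^{1/2-\varepsilon}$. There are constants $c_1,c_2>0$, depending on $d,p,q,\varepsilon$, such that:*

*(a) if $t\le c_1(\log n/\log\log n)^{d/(d-1)}$, then $\mathrm{Risk}_t\to1$;*

*(b) if $t\ge c_2(\log n)^{d/(d-1)}$, then exhaustive search achieves exact recovery.*

The proof is in Appendix C.

### C. Comparison with Literature

**Remark 4.1** (Tightness of (1)). Take $t=2\lceil7\log n\rceil$ in Theorem 4.1(b). Under (1), CRTMLE fails with probability at most $2n^{-11}$. So the guarantee of [1] holds in the dense regime for this and every larger $t$. Conversely, suppose $t\le(\log n)^{O(1)}$ and $s\ge\sqrt n$. By Theorem 4.2, no estimator beats guessing once $\gamma$ is below a suitable negative power of $\log n$.

**Remark 4.2** (The independence that (1) needs). Let $s\ge\sqrt n$ and $\gamma=O(\sqrt{\log n})$, which includes the boundary of (1). Then (3) holds with $L=\lceil\log n\rceil$ whenever $t\le c\log n/\log\log n$, for a small $c>0$. The order of independence in Remark 4.1 is therefore optimal up to a factor $\log\log n$, whatever the algorithm.

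**Remark 4.3** (Exact recovery for fixed $t$). Since $ks_{\min}\le n$, Theorem 4.1(b) gives exact recovery when $\gamma/n^{1/t}\to\infty$. For bounded $k$ and $d\ge3$, this matches Corollary 4.1, so CRTMLE is order-wise optimal. For growing $k$, our bounds on the exact recovery threshold differ by a factor $k^{1/t}$.

**Remark 4.4** (Constant gap). For constant $p>q$, the critical community size in Corollary 4.1 is
$$s\asymp n^{\frac12+\frac1{2t(d-1)-2}}.$$
For pairwise independent weights on triples it is $n^{2/3}$. As $t$ grows, it decreases to the size $\sqrt n$ required by (1).

## V. Model Extension: The Planted Clique

Following [1], we also consider one community among outliers. Let $S\subseteq[n]$ have size in $[s/2,2s]$, where $\log^2n\le s\le n/2$. The weights are $t$-wise independent, with mean $1$ if $e\subseteq S$ and mean $1/2$ otherwise.

**Theorem 5.1.** *Fix $d\ge2$ and an even $t\ge2$, and put*
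$$s_*=n^{\frac12+\frac1{2t(d-1)+2}}.$$

*(a) If $s/s_*\to\infty$, a polynomial-time algorithm finds $S$ up to $o(s)$ errors with high probability. It finds $S$ exactly with high probability if $(d,t)\ne(2,2)$.*

*(b) If $s/s_*\to0$, then for every estimator $\hat S$ with $|\hat S|\le2s$ there are a set $S$ and a law in the model for which $\mathbb E|\hat S\cap S|=o(s)$.*

The proof is in Appendix C. In [1], one community and many communities obey the same condition. Under limited independence their exponents differ: for $d=3$ and $t=2$, the critical sizes are $n^{3/5}$ and $n^{2/3}$.

## VI. Proof of Main Result

### A. Bounded Arrays with Prescribed Cumulants

Fix $r\in\{1,2\}$ and let $\mathcal H=\{H\subseteq\mathcal E:2\le|H|\le t\}$. Define
$$c_r(H)=\min\{c(H),r\},\qquad\beta(H)=n^{-(v(H)-c_r(H))/2},\qquad Q=t^5(dt^2+1)^d.$$

**Theorem 6.1.** *Let $R=27Qt\log n$, and let real numbers $y_H$ satisfy $|y_H|\le R^{-|H|}\beta(H)$ for all $H\in\mathcal H$. For large $n$ there are mean-zero random variables $Z_e\in[-1,1]$, $e\in\mathcal E$, such that*
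$$\kappa(Z_e:e\in H)=y_H\qquad\text{for every }H\in\mathcal H.$$
*If $t$ is fixed and $r<d$, the same holds with $R=27Q$.*

The proof is in Appendix B. The signs of the $y_H$ are arbitrary, which allows the array to cancel the correlations created by a planted structure.

### B. Hiding Several Partitions

We treat two priors together. Put $z=s/n$.

- **Partition prior ($r=2$).** The labels $\Phi(i)$ are independent and uniform in $[k]$. Let $\mathrm{rk}(H)$ be $v(H)$ minus the number of connected components of $H$.
- **Clique prior ($r=1$).** Here $\Phi$ is a set containing each node independently with probability $z$, and $T_e(\Phi)=\mathbb 1\{e\subseteq\Phi\}$. Let $\mathrm{rk}(H)=v(H)$.

Both priors have the following properties.

**(P1)** $\mathbb E\prod_{e\in H}T_e=z^{\mathrm{rk}(H)}$, and $\mathrm{rk}(A\cup B)\le\mathrm{rk}(A)+\mathrm{rk}(B)$.

**(P2)** If $|V(A)\cap V(B)|<r$, then $(T_e)_{e\in A}$ and $(T_e)_{e\in B}$ are independent.

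**(P3)** If $c(H)\ge r$, then $\mathrm{rk}(H)=v(H)-r+1$ and $v(H)\le(d-1)|H|+2-r$.

Property (P1) is immediate. For (P2) with one shared node, condition on its label. The two families become independent, and by symmetry their laws do not depend on that label. In (P3), $H$ is connected, which gives the rank and the case $r=1$. If $r=2$, each edge has at least two nodes of degree at least two in $H$. Hence $v(H)=\sum_{e\in H}\sum_{i\in e}1/\deg_H(i)\le(d-1)|H|$.

With $R$ as in Theorem 6.1, put
$$\tau=\mathbb ET_e,\qquad\rho=\frac\delta{1-q}\in(0,1],\qquad\theta=\frac{24Rt^2L\rho}q.$$

**Lemma 6.1.** *Suppose that $tL\rho\tau\le q/4$ and that*
$$\theta^{|H|}(s/\sqrt n)^{v(H)}\le\begin{cases}s,&r=2,\\ \sqrt n,&r=1,\end{cases}\tag{4}$$
*for every $H\in\mathcal H$ with $c(H)\ge r$. Then there is a joint law of independent draws $\Phi_1,\dots,\Phi_L$ from the prior and binary weights $\mathbf W$ with two properties:*

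*(i) it is invariant under permutations of $\Phi_1,\dots,\Phi_L$;*

*(ii) given $\Phi_1$, the weights are $t$-wise independent with means $q+\delta T_e(\Phi_1)$.*

*Proof.* *1) The effect of the decoys.* Define
$$G_e=\prod_{j=2}^L\frac{1-\rho T_e(\Phi_j)}{1-\rho\tau},\qquad M(H)=\mathbb E\prod_{e\in H}G_e.$$
Put $\eta=L\rho\tau$, so that $t\eta\le1/4$. We have $\mathbb EG_e=1$ and $0\le G_e\le(1-\eta)^{-1}$. For $|H|\le t$, the inequality $\prod(1-a_i)\ge1-\sum a_i$ gives
$$\prod_{e\in H}G_e\le\frac43,\qquad M(H)\ge1-t\eta\ge\frac34.$$
Moreover, $|G_e-1|\le2\rho\sum_{j=2}^L(T_e(\Phi_j)+\tau)$. Multiply these bounds over $e\in B$ and expand the sums. There are at most $(2L)^{|B|}$ terms, and each has expectation at most $z^{\mathrm{rk}(B)}$ by (P1). Thus
$$\mathbb E\prod_{e\in B}|G_e-1|\le(4L\rho)^{|B|}z^{\mathrm{rk}(B)}.\tag{5}$$

*2) The moments that cancel it.* We seek an array $(Y_e)$ with $\mathbb E\prod_{e\in H}Y_e=1/M(H)$ for $|H|\le t$. Define a linear functional on multilinear polynomials of degree at most $t$ by $\mathcal L(\prod_{e\in H}u_e)=1/M(H)$. The required centered moments are $\mu(H)=\mathcal L(\prod_{e\in H}(u_e-1))$. In particular, $\mu(\varnothing)=1$ and $\mu(\{e\})=0$.

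Applying both $\mathcal L$ and $\mathbb E$ sends every product $\prod_{e\in H}u_eG_e$ to $1$. It therefore sends $\prod_{e\in H}(u_eG_e-1)$ to $0$ when $H\ne\varnothing$. Writing $u_eG_e-1=(u_e-1)G_e+(G_e-1)$, we get
$$\mu(H)M(H)=-\sum_{\varnothing\ne B\subseteq H}\mu(H\setminus B)\ \mathbb E\Big[\prod_{e\in H\setminus B}G_e\prod_{e\in B}(G_e-1)\Big].\tag{6}$$
We claim that $|\mu(H)|\le(12tL\rho)^{|H|}z^{\mathrm{rk}(H)}$. Assume this for proper subsets of $H$. By (5), (6) and (P1), the ratio of $|\mu(H)|$ to the claimed bound is at most
$$\frac{16}9\sum_{j\ge1}t^j(3t)^{-j}<1,$$
which completes the induction.

Let $\kappa_\mu(H)$ be the cumulant computed from $\mu$ by (2). Then
$$|\kappa_\mu(H)|\le(12t^2L\rho)^{|H|}z^{\mathrm{rk}(H)}.$$
If $c(H)<r$, then $M$ factors over a split of $H$ by (P2). So do $1/M$ and $\mu$, and hence $\kappa_\mu(H)=0$. If $c(H)\ge r$, then (4) and (P3) give $\theta^{|H|}z^{\mathrm{rk}(H)}\le\beta(H)$.

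Theorem 6.1 therefore applies to $y_H=(2/q)^{|H|}\kappa_\mu(H)$. Take the resulting array $(Z_e)$ independent of all the $\Phi_j$, and set $Y_e=1+qZ_e/2$. The variables $Y_e-1$ have joint cumulants $\kappa_\mu$, and hence joint moments $\mu$. So $(Y_e)$ has the required moments.

*3) The hypergraph.* Given $(Y_e)$ and all the $\Phi_j$, draw binary weights independently, with
$$\mathbb P(W_e=0\mid Y,\Phi_1,\dots,\Phi_L)=(1-q)\,Y_e\,(1-\rho\tau)^{1-L}\prod_{j=1}^L(1-\rho T_e(\Phi_j)).$$
This number is nonnegative and at most $(1-q)(1+q/2)/(1-\eta)\le1$. It is symmetric in the $\Phi_j$, which proves (i). For $|H|\le t$,
$$\mathbb P(W_e=0\ \ \forall e\in H\mid\Phi_1)=M(H)\ \mathbb E\Big[\prod_{e\in H}Y_e\Big]\prod_{e\in H}(1-q)(1-\rho T_e(\Phi_1)).$$
The first two factors cancel, leaving $\prod_{e\in H}(1-q-\delta T_e(\Phi_1))$. For binary variables, these identities are equivalent to (ii). ∎

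### C. Proof of Theorem 4.2

Use the partition prior. It suffices to treat $D=24Rt^2/(q(1-q))$, which is at most $Ct^{2d+8}\log n$. If $d\ge3$ and $t$ is fixed, we take $R=27Q$, and $D$ is a constant. In both cases $\theta=DL\delta$.

*1) The hypotheses of Lemma 6.1.* If $H\in\mathcal H$ and $c(H)\ge2$, then (P3) and (3) give
$$\theta^{|H|}(s/\sqrt n)^{v(H)}\le\big(DL\max\{\delta,\gamma\}\big)^{|H|}\le s^{|H|/t}\le s.$$
Also $\delta\tau=\gamma n^{-(d-1)/2}\le1/(DL)$, because $s^{1/t}\le\sqrt n$. Hence $tL\rho\tau\le q/4$, and the lemma applies.

*2) No estimator agrees with many of the partitions.* For permutations $\pi=(\pi_1,\dots,\pi_L)$ of $[k]$, put
$$F_\pi=\frac1{nL}\sum_{i=1}^n\max_{a\in[k]}\big|\{j:\pi_j(\Phi_j(i))=a\}\big|.$$
By (i), every estimator satisfies
$$1-\mathbb E\,\mathrm{err}(\hat\Phi,\Phi_1)=\mathbb E\,\frac1L\sum_{j=1}^L\big(1-\mathrm{err}(\hat\Phi,\Phi_j)\big)\le\mathbb E\max_\pi F_\pi.$$
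For fixed $\pi$ and $i$, the $k$ counts have mean $L/k$, and their variances sum to at most $L$. Thus $\mathbb EF_\pi\le1/k+1/\sqrt L$.

Changing one of the $nL$ independent labels changes $F_\pi$ by at most $1/(nL)$. By the bounded differences inequality, $F_\pi$ is sub-Gaussian with variance proxy $1/(4nL)$. There are at most $k^{kL}$ choices of $\pi$, so
$$\mathbb E\max_\pi F_\pi\le\frac1k+\frac1{\sqrt L}+\sqrt{\frac{\log k}{2s}}.$$
The last term is $o(1)$, and $\mathbb P(\Phi_1\notin\mathcal P)\le2k\exp(-s/8)=o(1)$. By (ii), the conditional law of $\mathbf W$ given $\Phi_1$ belongs to $\mathcal M_t(\Phi_1)$. The worst-case risk is at least the average risk over $\Phi_1\in\mathcal P$, and the theorem follows. ∎

## VII. Conclusion

Under bounded independence, the similarity matrix attains the information-theoretic threshold for hypergraph clustering in polynomial time. Under logarithmic independence, this threshold agrees with the condition of [1] up to logarithmic factors when $s\ge\sqrt n$.

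We leave three problems open: the sparse regime $q\to0$, the factor $\log n$ for $d=2$, and the factor $k^{1/t}$ for exact recovery in Remark 4.3.

## Appendix A. Proof of Theorem 4.1

Put $\mathbf N=\mathbf A-\mathbb E\mathbf A$.

**Lemma A.1.** *For $t$-wise independent weights in $[0,1]$ and any real coefficients $a_e$,*
$$\mathbb E\Big(\sum_ea_e(W_e-\mathbb EW_e)\Big)^t\le\Big(Ct\sum_ea_e^2\Big)^{t/2},\qquad\mathbb E\,\mathrm{tr}\,\mathbf N^t\le n\big(Cn^{(d-1)/2}\big)^t.$$

*Proof.* Both quantities are expectations of polynomials of degree $t$, so we may assume mutual independence. The first bound then follows from Hoeffding's inequality.

For a unit vector $x$, the form $x^\top\mathbf Nx$ has coefficients $a_e=\sum_{i\ne j\in e}x_ix_j$. By Cauchy–Schwarz, $\sum_ea_e^2\le d^2n^{d-2}$. Hoeffding's inequality on a $\frac14$-net of the sphere gives
$$\mathbb P(\|\mathbf N\|\ge2u)\le2\cdot9^n\exp\big(-2u^2/(d^2n^{d-2})\big).$$
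Hence $(\mathbb E\|\mathbf N\|^t)^{1/t}\le Cn^{(d-2)/2}(\sqrt n+\sqrt t)$. Finally, use $t\le n$ and $\mathrm{tr}\,\mathbf N^t\le n\|\mathbf N\|^t$. ∎

### A. Algorithm 1

Let $\mathbf S_{ij}=\delta\binom{s_a-2}{d-2}$ if $i,j\in C_a$, and let $\mathbf S_{ij}=0$ across communities. This matrix has rank $k$, and its nonzero entries lie in $[\Delta,C\Delta]$. The matrix in step 1 equals $\mathbf S+\mathbf N'$, where $\mathbf N'=\mathbf N-\mathrm{diag}(\mathbf S)$.

Optimality of $\hat{\mathbf S}$ gives $\|\hat{\mathbf S}-\mathbf S\|_F^2\le2\langle\mathbf N',\hat{\mathbf S}-\mathbf S\rangle$. The difference $\hat{\mathbf S}-\mathbf S$ has rank at most $2k$, so its Frobenius norm is at most twice the $\ell_2$ norm of the $2k$ largest singular values of $\mathbf N'$. By Hölder's inequality,
$$\|\hat{\mathbf S}-\mathbf S\|_F^2\le8(2k)^{1-2/t}(\mathrm{tr}\,\mathbf N^t)^{2/t}+Ck\Delta^2.$$
Put $\ell=\|\hat{\mathbf X}-\mathbf X^*\|_1$. Then $\ell\le4\|\hat{\mathbf S}-\mathbf S\|_F^2/\Delta^2$. Also $\gamma^2n^{d-1}\le Cs^2\Delta^2$. Lemma A.1 and Jensen's inequality now give
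$$\frac{\mathbb E\,\ell}{ns}\le C\big(s^{2/t}\gamma^{-2}+s^{-2}\big).$$

It remains to analyze step 3. Choosing the most accurate row of each community as its medoid costs at most $2\ell$. Hence the computed medoids $m_a$ satisfy
$$\sum_i\|m_{\hat\Phi(i)}-\mathbf X^*_{i*}\|_1\le\tfrac{40}3\ell+\ell\le15\ell.$$
Call $i$ *bad* if its term is at least $s/2$, and *good* otherwise. There are $b\le30\ell/s$ bad nodes. Distinct rows of $\mathbf X^*$ are at distance at least $s$, so good nodes with the same label lie in the same community.

At most $2b/s$ communities have no good node. As there are only $k$ labels, at most $2b/s$ communities have good nodes with two or more labels. These contain at most $4b$ nodes. Therefore $\mathrm{err}\le5b/n\le150\ell/(ns)$, which proves (a).

### B. CRTMLE

The deterministic part of the proof in [1, Section VII-B and Appendix C] shows the following. For $\lambda$ as in Section III, $\mathbf X^*$ is the unique optimum whenever
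$$3\max_{a\in[k],\,j\in[n]}\Big|\frac1{s_a}\sum_{i\in C_a}\mathbf N_{ij}\Big|+\frac{\|\mathbf N\|}{s_{\min}}<\frac{\Delta_{\min}}4.$$
Each of the $nk$ averages is a linear form in the centered weights with $\sum_ea_e^2\le d^2n^{d-2}/s_{\min}$. Moreover, $\|\mathbf N\|^t\le\mathrm{tr}\,\mathbf N^t$ and $\gamma_{\min}n^{(d-1)/2}\le Cs_{\min}\Delta_{\min}$. Markov's inequality, Lemma A.1 and a union bound give (b). ∎

## Appendix B. Proof of Theorem 6.1

We perturb independent signs by a polynomial with one coefficient $x_H$ for each $H\in\mathcal H$. The proof has three steps.

1. A count of nodes shows that the scale $\beta$ is preserved when edge sets are glued together.
2. It follows that the cumulant indexed by $K$ is close to $x_K$.
3. We clip the perturbation and apply Brouwer's theorem to reach the target exactly.

### A. Counting Nodes

**Lemma B.1.** *Let $K,H_1,\dots,H_m\in\mathcal H$ satisfy the following conditions:*

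*(i) every edge of one of these $m+1$ sets also belongs to another;*

*(ii) every $H_i$ contains an edge of $K$;*

*(iii) the graph on $[m]$ joining $i$ and $j$ when $H_i\cap H_j\ne\varnothing$ is connected.*

*Let $u$ be the number of nodes of $\bigcup_iV(H_i)$ outside $V(K)$. Then*
$$\prod_{i=1}^m\beta(H_i)\le\beta(K)\,n^{-u}.$$

*Proof.* We must show that
$$\sum_i\big(v(H_i)-c_r(H_i)\big)\ge2u+v(K)-c_r(K).\tag{7}$$
Call a sequence of edge sets $E_0,\dots,E_{l+1}$ a *chain* if it has two properties. First, every edge of a member lies in another member. Second, each of $E_1,\dots,E_l$ has at least two edges, shares an edge with an earlier member, and shares an edge with a later member. We claim that a chain covering $U$ nodes satisfies
$$\sum_{i=1}^l\big(v(E_i)-c(E_i)\big)\ge2U-v(E_0)-v(E_{l+1}).\tag{8}$$

For $1\le i\le l$, split $E_i$ into nonempty parts $E_i^-$ and $E_i^+$, where the edges of $E_i^-$ occur earlier and those of $E_i^+$ occur later. Such a split exists. If all edges occur earlier, let $E_i^+$ consist of one edge that also occurs later. Otherwise let $E_i^-$ consist of all edges that occur earlier. By the definition of $c$,
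$$v(E_i)-c(E_i)\ge|V(E_i^+)\setminus V(E_i^-)|+|V(E_i^-)\setminus V(E_i^+)|.$$
Every covered node lies in at least two members. So a node outside $V(E_0)$ first appears in some $E_i$ with $1\le i\le l$, and it then belongs to $V(E_i^+)\setminus V(E_i^-)$. Likewise, a node outside $V(E_{l+1})$ belongs to $V(E_i^-)\setminus V(E_i^+)$ at its last appearance. This proves (8). In our application, $U=v(K)+u$.

*Case $c(K)\le r$.* Take a split $K=K'\sqcup K''$ attaining $c(K)$. Let $I'$ and $I''$ be the sets of indices $i$ for which $H_i$ meets $K'$ and $K''$, respectively. Both are nonempty by (i), and they cover $[m]$ by (ii).

Order the indices by increasing $\mathrm{dist}(i,I')-\mathrm{dist}(i,I'')$ in the graph of (iii). If $i\notin I''$, then $i\in I'$, and a neighbor of $i$ closer to $I''$ comes later. Symmetrically, every $i\notin I'$ has an earlier neighbor. Thus $K'$, the ordered $H_i$, and $K''$ form a chain. Since $v(K')+v(K'')=v(K)+c(K)$ and $c_r\le c$, (8) gives (7).

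*Case $c(K)>r$.* Order the indices by decreasing distance from $m$. Then $K$ followed by the ordered $H_i$ is a chain ending in $H_m$. By (8),
$$\sum_{i\ne m}\big(v(H_i)-c_r(H_i)\big)\ge2u+v(K)-v(H_m).$$
Adding $v(H_m)-c_r(H_m)\ge v(H_m)-r$ gives (7). ∎

### B. The Cumulant Map Is Close to the Identity

Put $R_0=R/3$ and $w(H)=|H|!\,R_0^{-|H|}\beta(H)$. Let
$$\mathcal B=\{x\in\mathbb R^{\mathcal H}:|x_H|\le w(H)\text{ for all }H\}.$$
Let $\xi_e$ be independent uniform signs, and write $\xi^A=\prod_{e\in A}\xi_e$. For $x\in\mathcal B$ define
$$P_e=\sum_{H\in\mathcal H:\,e\in H}\frac{x_H}{|H|}\,\xi^{H\setminus\{e\}}.$$

**Lemma B.2.** *For all $x\in\mathcal B$ and $K\in\mathcal H$,*
$$|\kappa(\xi_e+P_e:e\in K)-x_K|\le w(K)/4.$$

*Proof.* Expand by multilinearity. A term is specified by a set of *roots* $e_1,\dots,e_m\in K$ and sets $H_i\ni e_i$. With $F=K\setminus\{e_1,\dots,e_m\}$, it equals
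$$\prod_{i=1}^m\frac{x_{H_i}}{|H_i|}\ \cdot\ \kappa\big(\xi^{H_1\setminus\{e_1\}},\dots,\xi^{H_m\setminus\{e_m\}},(\xi_f)_{f\in F}\big).\tag{9}$$
The term with $m=0$ vanishes by independence.

*1) The size of one term.* Tilt the law of the signs by $\exp(\sum_{f\in F}a_f\xi_f)$. The cumulant in (9) is obtained from the tilted cumulant of its first $m$ arguments by differentiating once in each $a_f$ at $a=0$. Under the tilt, every moment of these arguments is zero or a product of factors $\tanh a_f$. The mixed derivative of a monomial in the $\tanh a_f$ is $0$ or $1$. By (2), the cumulant in (9) is therefore at most $m^m$ in absolute value.

For $m=1$, the cumulant equals $\mathbb 1\{H_1=K\}$. Summing over the $|K|$ roots gives exactly $x_K$.

*2) The nonzero terms with $m\ge2$.* Every sign must occur in an even number of arguments, since otherwise flipping it negates the cumulant. The arguments also cannot split into two independent families. It follows that $K,H_1,\dots,H_m$ satisfy (i)–(iii) of Lemma B.1.

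Assign $e_i$ to $H_i$, and assign each $f\in F$ to the first $H_i$ containing it. This partitions $K$ into blocks $A_i$ with $e_i\in A_i\subseteq H_i$. Put $B_i=H_i\setminus A_i$ and $b=\sum_i|B_i|$. Connectivity gives $\sum_i|H_i|\ge|\bigcup_iH_i|+m-1$, so $b\ge m-1$. By Lemma B.1,
$$\prod_i|x_{H_i}|\le R_0^{-|K|}\beta(K)\,(t/R_0)^b\,n^{-u}\prod_i|A_i|!.$$

*3) Summation.* A term is determined by its partition, its roots and the sets $B_i$. We sum over these for fixed $m$ and $b$.

- The $\prod_i|A_i|$ choices of roots are absorbed by the factor $\prod_i|H_i|^{-1}$ in (9).
- The sum of $\prod_i|A_i|!$ over partitions of $K$ into $m$ blocks is at most $|K|!\binom{|K|-1}{m-1}\le|K|!\,t^{m-1}$.
- The sum of $n^{-u}$ over the $B_i$ is at most $(t(dt^2+1)^d)^b$. To see this, list the $b$ edges, giving for each an index $i$ and $d$ nodes. A node that lies in $V(K)$ or was listed before has at most $dt^2$ choices. A new node has at most $n$ choices and contributes a factor $1/n$.

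Since $2\le m\le t$, we have $t^{m-1}m^m\le t^{3(m-1)}$. The terms with $m\ge2$ therefore total at most
$$w(K)\sum_{b\ge1}\sum_{m=2}^{b+1}t^{3(m-1)}\Big(\frac{t^2(dt^2+1)^d}{R_0}\Big)^b\le2w(K)\sum_{b\ge1}\Big(\frac Q{R_0}\Big)^b\le\frac{w(K)}4,$$
because $R_0\ge9Q$. ∎

### C. Clipping and the Fixed Point

Let $P_e^{(j)}$ be the part of $P_e$ of degree $j$, where $1\le j<t$. Listing nodes as above gives
$$\sum_{H\ni e,\ |H|=j+1}n^{-(v(H)-d)}\le(dt+1)^{dj}.$$
The coefficient belonging to $H$ is at most $(t/R_0)^jn^{(r-v(H))/2}$ in absolute value. By orthogonality,
$$\|P_e^{(j)}\|_2\le n^{(r-d)/2}(Q/R_0)^j.$$
Hypercontractivity [17, Theorem 9.21] states that $\|f\|_h\le(h-1)^{j/2}\|f\|_2$ for $h\ge2$ and any polynomial $f$ of degree $j$ in independent signs. Taking $h=(t\log n)^2$, we obtain
$$\|P_e\|_h\le n^{(r-d)/2}\sum_{j=1}^{t-1}\Big(\frac{Qt\log n}{R_0}\Big)^j\le\frac12.$$
For $R_0=9Qt\log n$, the last inequality holds because $r\le d$. For $R_0=9Q$, fixed $t$ and $r<d$, it holds for large $n$ because the sum is polylogarithmic.

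Let $\bar P_e$ be $P_e$ clipped to $[-1,1]$. Then $\mathbb E|P_e-\bar P_e|^t\le\mathbb E|P_e|^h\le2^{-h}$. Define
$$\Gamma(x)_K=\kappa(\xi_e+\bar P_e:e\in K).$$
Replace $P_e$ by $\bar P_e$ one argument at a time. All the arguments $\xi_e+P_e$ and $\xi_e+\bar P_e$ have $L^t$ norm at most $2$. By (2) and Hölder's inequality, the cumulant changes by at most
$$t(2t)^t\,2^{-t\log^2n}\le\tfrac14R_0^{-t}n^{-dt/2}\le\tfrac14w(K)$$
for large $n$, since $t$ and $R_0$ are at most polynomial in $n$. Together with Lemma B.2, this gives
$$|\Gamma(x)_K-x_K|\le w(K)/2\qquad\text{for all }x\in\mathcal B,\ K\in\mathcal H.$$

Put $y'_K=3^{|K|}y_K$, so that $|y'_K|\le w(K)/2$. The continuous map $x\mapsto x-\Gamma(x)+y'$ sends the box $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Gamma(x)=y'$. The variables $Z_e=(\xi_e+\bar P_e-\mathbb E\bar P_e)/3$ have all the required properties. ∎

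## Appendix C. Proofs of Theorems 4.3 and 5.1

For a node $i$ and a set $B$, the *edges from $i$ into $B$* are those $e\ni i$ with $e\setminus\{i\}\subseteq B$. Let $\bar W(i,B)$ be their average weight.

### A. Proof of Theorem 4.3

*(a)* Take $L=\lceil\log n\rceil$ and the partition prior. Since $t\le\log^2n$, we have $\theta\le(\log n)^C$. Every $H$ has $v(H)\ge|H|^{1/d}$, so
$$\theta^{|H|}(s/\sqrt n)^{v(H)}\le\exp\Big(|H|^{1/d}\big(Ct^{1-1/d}\log\log n-\varepsilon\log n\big)\Big)\le1$$
when $c_1$ is small. Also $\tau\le n^{-1/2}$. Thus Lemma 6.1 applies, and step 2 of Section VI-C gives $\mathrm{Risk}_t\to1$.

*(b)* Put $\eta=\delta^2/(8d)$ and $h=\lceil c_3(\log n)^{1/(d-1)}\rceil$, with $c_3$ large. Choose $c_2$ so that $t\ge h^d$. Call $\Psi\in\mathcal P$ *consistent* if the average of $W_e-q-\delta T_e(\Psi)$ is at most $\eta$ in absolute value over each of the following families:

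1. the edges inside any set of $h$ nodes;
2. the edges from any node into any community of $\Psi$.

The true assignment is consistent with high probability. Within each family of the first kind the weights are mutually independent, so the total failure probability is at most $2n^h\exp(-2\eta^2\binom hd)=o(1)$. Each family of the second kind has at least $s/4$ edges. Lemma A.1 with moment $2\lceil\log n\rceil$ bounds its failure probability by $n^{-3}$.

It remains to show that two consistent assignments $\Phi,\Psi$ define the same partition. By averaging, the first condition extends to every set of at least $h$ nodes. Apply it for both assignments to a community $B$ of $\Psi$. At least a fraction $1-\zeta$ of the edges in $B$ are then $\Phi$-homogeneous, where $\zeta=2\eta/\delta\le1/8$. This fraction is at most $\max_a|B\cap C_a|/|B|$. So $|B\setminus C_a|\le\zeta|B|$ for some $a$.

By symmetry, some community $B'$ of $\Psi$ has $|C_a\setminus B'|\le\zeta|C_a|$. Since $|B\cap C_a|\ge(1-\zeta)s/2>2\zeta s$, we have $B'=B$.

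Suppose that $i\in B\setminus C_a$. The second condition gives $\bar W(i,B)\ge p-\eta$ and $\bar W(i,C_a)\le q+\eta$. In each of these averages, all but a fraction $d\zeta$ of the edges go into $B\cap C_a$. The averages therefore differ by at most $d\zeta$. This gives $\delta\le2\eta+d\zeta<\delta$, a contradiction. Hence $B\subseteq C_a$, and by symmetry $B=C_a$. ∎

### B. Proof of Theorem 5.1

Put $\nu=t(d-1)$, so that $s_*^{\nu+1}=n^{\nu/2+1}$.

*(a)* We start with the classical degree test [18]. The statistic $\sum_{e\ni i}(W_e-\frac12)$ has mean $\frac12\binom{|S|-1}{d-1}$ for $i\in S$ and mean $0$ otherwise. Let $S_0$ be the set of nodes where it exceeds $\frac14\binom{\lceil s/2\rceil-1}{d-1}$. By Lemma A.1,
$$\mathbb E|S_0\triangle S|=O\big(n(\sqrt n/s)^\nu\big)=O\big(s(s_*/s)^{\nu+1}\big)=o(s).$$
This proves the first claim.

For exact recovery, output $\{i:\bar W(i,S_0)\ge3/4\}$. When $|S_0\triangle S|=o(s)$, we have $\bar W(i,S_0)=\bar W(i,S)+o(1)$ uniformly in $i$. For $i\in S$, $\bar W(i,S)=1$. By Lemma A.1, $\bar W(i,S)\le5/8$ for all $i\notin S$, except with probability $O(ns^{-\nu/2})$. This is $o(1)$ when $\nu\ge4$, that is, when $(d,t)\ne(2,2)$.

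*(b)* Use the clique prior. As $r=1<d$, we may take $R$ constant, so $\theta=O(L)$. By (P3), the left side of (4) is at most
$$O(L^t)\max\{1,s/\sqrt n\}^{\nu+1}=L^t\cdot o(\sqrt n).$$
Also $\tau=(s/n)^d\to0$. Hence Lemma 6.1 applies if $L\to\infty$ slowly enough. Call the resulting random sets $S_1,\dots,S_L$. By symmetry,
$$\mathbb E|\hat S\cap S_1|=\frac1L\,\mathbb E\sum_j|\hat S\cap S_j|\le\frac1L\Big(2s+\sum_{j<l}\mathbb E|S_j\cap S_l|\Big)\le\frac{2s}L+\frac{Ls^2}n.$$
This is $o(s)$ for slowly growing $L$. Since $|S_1|\in[s/2,2s]$ with probability $1-o(1)$, some value of $S_1$ in this range, together with the conditional law of $\mathbf W$, has the stated property. ∎
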